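# Exact Gaussian Sampling in Expected Linear Time for Compressible Kernels with a Nugget or a Matérn Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressing a covariance matrix makes Gaussian sampling fast, but it changes the distribution and may destroy positive definiteness. We show that both defects can be avoided. In fixed dimension and exact real arithmetic, we sample a Gaussian process at $n$ arbitrary points, with exactly the right distribution, in expected time $O(n)$. The kernel need not be stationary and is accessed only through point evaluations. The result holds in two settings. In the first, the kernel is any Hölder continuous, asymptotically smooth covariance function on a cube, with a nugget that is fixed or decreases like a small power of $n$. In the second there is no nugget, the kernel has the regularity and rapid decay of a Matérn kernel and dominates a multiple of it, and a quadtree of the points is given. With neither a nugget nor such a lower bound, $n(n-1)/2$ kernel evaluations are necessary in the worst case. As many are necessary for computing an exact square root factor.

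**Key words.** Gaussian sampling, exact simulation, compressed matrix, kernel matrix, matrix square root

**AMS subject classifications.** 65C10, 65F30, 60G60

## 1. Introduction

Given a positive semidefinite kernel $K$ and a set $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, we study the cost of drawing

$$y\sim\mathcal N(0,\Phi+\delta I),\qquad \Phi_{ik}=K(x_i,x_k),\tag{1.1}$$

where the *nugget* $\delta\ge0$ is the variance of the measurement error.

Dense Cholesky factorization solves this problem exactly in $O(n^3)$ time. Circulant embedding [8, 18] is exact and typically costs $O(n\log n)$, but it requires a stationary kernel and a regular grid. Linear-time recursions are available for Markov processes on a line.

For general kernels at scattered points, fast methods replace $\Phi$ by an approximation. Chen [3] factors a positive definite, recursively low-rank matrix as $GG^*$ in $O(n)$ time. That paper identifies the remaining obstacle: the compression error grows with $n$ until positive definiteness is lost. Its experiment with one million points uses $\delta=10^2$ for this reason. Chen and Stein [4] secure definiteness by changing the covariance function.

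Other methods control the error at additional cost. Feischl, Kuo, and Sloan [9] approximate $\Phi^{1/2}$ for asymptotically smooth kernels on quasi-uniform points, with an interpolation order and an iteration count that grow with the accuracy. For Green's functions of elliptic operators on well distributed points, sparse Cholesky methods reach accuracy $\epsilon$ in $n\,\mathrm{polylog}(n/\epsilon)$ time [15, 16]. Wavelet compression gives essentially linear cost at discretization accuracy for elliptic pseudodifferential covariances [13].

We prove that (1.1) itself can be sampled in expected time $O(n)$, in exact arithmetic and for fixed $d$. Theorem 2.3 treats every compressible kernel on a cube when $\delta\ge n^{-\varepsilon}$, for an explicit $\varepsilon>0$. It includes the three kernels used in [3]. Theorem 2.4 treats $\delta=0$ for compressible kernels that dominate a multiple of the Matérn kernel of the same order, given a quadtree of $X$. Neither theorem restricts the spacing of the points. For these classes of kernels we know of no earlier exact method that is faster than dense factorization. The results concern asymptotic complexity, and the constants in our proofs are large.

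An exact factor depends on all entries of $\Phi$, but a single exact sample need not. A small error in a covariance entry can be repaired by an operation that is performed only with small probability, provided that the distribution contains some white noise. It therefore suffices to find an approximation whose errors are summable in a strong sense. When there is no nugget, we produce the white noise in a redundant multilevel coordinate system.

Several ingredients are borrowed. Poisson selection of weak interactions is used for spin systems in [11]. Lemma 3.1 is a variant of Khinchin's representation of the normal law (see [7]). Section 4 combines recursive polynomial preconditioning [1] with preconditioned square roots [5]. The decay estimates follow the pattern of [2, 10, 13], and averaging over shifted partitions goes back at least to [14].

Section 2 states the results, and Section 3 gives the random correction. Section 4 handles a nugget. Sections 5 and 6 handle its absence. Section 7 proves the lower bounds, and Section 8 concludes.

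## 2. Compressible kernels and main results

For points, $|x|$ is the maximum norm. For multi-indices, $|\alpha|$ is the order. A *cube of level $j$* is a set $2^{-j}(k+[0,1)^d)$ with *index* $k\in\mathbb Z^d$. We charge unit cost for real arithmetic, comparison, floor, square root, exp, log, drawing a uniform variate, and evaluating $K$ at any two points of its domain.

**Definition 2.1.** *Let $\Omega$ be $[0,1)^d$ or $\mathbb R^d$, and let $\nu>0$. A symmetric kernel $K$ on $\Omega$ is* compressible of order $\nu$ *if for every $\gamma>0$ there are an integer $m$ and a constant $\Gamma$ with two properties. First, $|K(x,y)|\le\Gamma(1+|x-y|)^{-\gamma}$. Second, for all $y,z\in\Omega$ and $0<h\le1$, some polynomial $P$ of degree less than $m$ satisfies*

$$|K(x,y)-P(x)|\le\Gamma h^{2\nu}\,(1+|y-z|/h)^{-\gamma}\qquad(x\in\Omega,\ |x-z|\le h).\tag{2.1}$$

Increasing $m$ is harmless, so we always take $m>2\nu+\gamma$. Each of our algorithms uses a single $\gamma$, determined by $d$ and $\nu$, and is given the corresponding $m$ and $\Gamma$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $d,\nu,m,\Gamma$ and the number $c_0$ in Theorem 2.4.

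**Lemma 2.2.** *(i) Let $K$ on $[0,1)^d$ be Hölder continuous with exponent $\beta$ and asymptotically smooth, that is, $|\partial_x^\alpha K(x,y)|\le\Gamma_\alpha|x-y|^{-|\alpha|}$ for all $\alpha$ and $x\ne y$. Then $K$ is compressible of order $\beta/4$.*

*(ii) Let $K=k_*+\int_0^1k_r\,r^{2\nu-1}dr$, where*

$$|\partial_x^\alpha k_r(x,y)|\le\Gamma_{\alpha,\gamma}\,r^{-|\alpha|}(1+|x-y|/r)^{-\gamma}\quad\text{for all }\alpha,\gamma,$$

*and $k_*$ obeys these bounds with $r=1$. Then $K$ is compressible of order $\nu$.*

*Proof.* Put $\rho=1+|y-z|/h$.

(i) The constant $K(z,y)$ has error $O(h^\beta)$, which suffices if $\rho\le3$. Otherwise the Taylor polynomial at $z$ has error $O(\rho^{-m})$. The smaller error is at most the geometric mean of the two. Take $m\ge2\gamma$.

(ii) For $r\le h$, approximate $k_r$ by zero, with error $O(\rho^{-\gamma})$. For $r>h$ and for $k_*$, the Taylor polynomial has error $O((h/r)^{m-\gamma}\rho^{-\gamma})$. Integrate over $r$. ∎

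**Theorem 2.3.** *Let $K$ be positive semidefinite and compressible of order $\nu$ on $[0,1)^d$. Put*

$$\theta=\max\Big\{\frac12,\frac d{d+\nu}\Big\},\qquad\varepsilon=\frac{1-\theta}{3d+3}.$$

*For any $n$ points of $[0,1)^d$ and any $\delta\ge n^{-\varepsilon}$, an exact sample of $\mathcal N(0,\Phi+\delta I)$ can be drawn in expected time $O(n)$, including all preprocessing.*

In particular, the cost is $O(n)$ for every fixed $\delta>0$. For the second theorem, recall that the Matérn kernel is

$$\mathrm M_\nu(x,y)\ \propto\ \int_0^\infty r^{2\nu-1}e^{-r^2}e^{-\|x-y\|_2^2/4r^2}\,dr.$$

Its spectral density is proportional to $(1+\|\xi\|_2^2)^{-\nu-d/2}$.

**Theorem 2.4.** *Let $K$ be compressible of order $\nu$ on $\mathbb R^d$, and let $K-c_0\mathrm M_\nu$ be positive semidefinite for some $c_0>0$. Given any $n$ distinct points of $\mathbb R^d$ and their compressed quadtree, an exact sample of $\mathcal N(0,\Phi)$ can be drawn in expected time $O(n)$.*

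The compressed quadtree is the tree of dyadic cubes meeting $X$, with nonbranching paths contracted. It does not depend on $K$ and can be built in $O(n\log n)$ time [12].

By Lemma 2.2(ii), Theorem 2.4 applies to $\mathrm M_\nu$ for every $\nu>0$. Range parameters only rescale $X$, so they do not affect the constant. The theorem also applies to $a(x)a(y)\mathrm M_\nu(\Psi(x),\Psi(y))$ when $a$ is bounded above and away from zero, $\Psi$ is a bi-Lipschitz diffeomorphism, and both have bounded derivatives of all positive orders. Indeed, Lemma 2.2(ii) still applies, and the reproducing kernel space is still $H^{\nu+d/2}$ with an equivalent norm.

## 3. Correcting a compression error

A normal variable with variance slightly above one can usually be generated without knowing its variance.

**Lemma 3.1.** *Let $\sigma\ge1$. Let $\xi$ be standard exponential, $g$ standard normal, and $g'$ of density $x^2e^{-x^2/2}/\sqrt{2\pi}$, all independent. Set $\zeta=g$ if $\sigma e^{-\xi}\le1$, and $\zeta=\sigma e^{-\xi}g'$ otherwise. Then $\zeta\sim\mathcal N(0,\sigma^2)$.*

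*Proof.* Since $\sigma e^{-\xi}$ is uniform on $[0,\sigma]$, the density of $\zeta$ is

$$\frac1{\sigma\sqrt{2\pi}}\Big(e^{-x^2/2}+\int_1^\sigma\frac{x^2}{u^3}e^{-x^2/2u^2}du\Big)=\frac{e^{-x^2/2\sigma^2}}{\sigma\sqrt{2\pi}}.\qquad∎$$

The variable $g'$ is the length of a standard normal vector in $\mathbb R^3$, with a random sign.

Now let $E$ be a symmetric $N\times N$ matrix. Give every row the same countable set of *slots* $s$, with weights $w_s>0$ and total weight $W$. A slot is either empty or holds a column index. We require the following.

1. In each row, every column index is held by exactly one slot.
2. If slot $s$ of row $i$ holds $k$, then $|E_{ik}|\le w_s^2$, and the slot of row $k$ that holds $i$ also has weight $w_s$.
3. The sums $W$ and $W_2=\sum_sw_s^2$ are known. A slot can be drawn with probability $w_s/W$. Drawing $s$, finding its content, and computing the corresponding entry of $E$ take time at most $\tau_s$, where $\tau_s\ge1$.

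**Theorem 3.2.** *If $W\le\min\{1,\delta/2\}$, then $\delta I+E\succeq0$, and $\mathcal N(0,\delta I+E)$ can be sampled exactly in expected time $O(N(1+\sum_sw_s\tau_s))$. On average at most $2WN$ entries of $E$ are computed.*

*Proof.* Attach independent Gaussian *terms* to the slots. A slot of row $i$ that has weight $w$ and holds $k>i$ receives

$$\sqrt{w/2}\,\big[\zeta_+(e_i+e_k)+\zeta_-(e_i-e_k)\big],\qquad\operatorname{Var}\zeta_\pm=1+w\pm E_{ik}/w.$$

The covariance of this term is $w+w^2$ at $(i,i)$ and $(k,k)$, and $E_{ik}$ at $(i,k)$. A slot holding $i$ receives $\sqrt w\,\zeta_+e_i$ with $\operatorname{Var}\zeta_+=1+w+E_{ii}/w$. An empty slot receives the same with $E_{ii}$ replaced by zero. A slot holding $k<i$ receives nothing.

The sum of the terms converges and has covariance $(W+W_2)I+E$. Adding white noise of variance $\delta-W-W_2\ge0$ gives the required distribution.

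All $\zeta_\pm$ have variance in $[1,1+2w]\subset[1,e^{2w}]$. Generate them by Lemma 3.1 from exponentials $\xi_\pm$, and call a slot *marked* if $\min(\xi_+,\xi_-)<w$. Condition on all the exponentials. In an unmarked slot the $\zeta_\pm$ are independent standard normals. Its term is therefore white noise of variance $w$ on its coordinates, whatever the entry of $E$ may be. The unmarked terms and the added noise thus sum to a Gaussian vector with independent coordinates. The variance of coordinate $i$ is $\delta-W_2$ minus the weights of the marked terms that involve $i$.

Finally, realize each exponential as the first point of a unit-rate Poisson process. Only points in $[0,w_s]$ matter, and their number in one row is Poisson with mean $2W\le2$. Algorithm 1 generates just these points. Slot $s$ receives $2w_s$ of them on average, which gives the cost. ∎

**Algorithm 1.** Sampling $\mathcal N(0,\delta I+E)$

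1. Set $y\leftarrow0$ and $v_i\leftarrow\delta-W_2$ for all $i$.
2. For each row, draw a Poisson$(2W)$ number of marks. A mark consists of a slot $s$ drawn with probability $w_s/W$, a uniform sign, and a uniform position in $[0,w_s]$.
3. For each marked slot that has a term, let $\xi_\pm$ be the least position with that sign, or $\infty$ if there is none. Generate the term and add it to $y$. Subtract $w_s$ from $v_i$ for each coordinate $i$ of the term.
4. Add an independent $\mathcal N(0,v_i)$ variable to each $y_i$.

This already makes the method of [3] exact at high compression accuracy. Suppose $0<\delta\le4$ and a symmetric compression $A$ satisfies $|\Phi_{ik}-A_{ik}|\le(\delta/4n)^2$. Then $A+\frac\delta2I$ is positive definite and can be sampled by [3]. Theorem 3.2, with $n$ slots of weight $\delta/4n$, samples the remainder $\frac\delta2I+\Phi-A$ from at most $\delta n/2$ entries on average. However, this accuracy generally forces the rank to grow with $n$. The following sections avoid that growth.

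## 4. Kernels with a nugget

Put $R=\lceil n^\varepsilon\rceil$ and $\gamma=10/\varepsilon$, so that $R^{-\gamma}\le n^{-10}$. We assume that $n$ exceeds a suitable constant, since otherwise dense factorization suffices.

### 4.1. A family of compressions

For a cube $Q$ of side $h$, let $P_Qf$ be the tensor polynomial interpolant of $f$ on a regular grid of $m^d$ nodes in $Q$. The Lagrange polynomials $\ell_{Q,p}$ are $O(1)$ on $Q$, so (2.1) gives

$$\big|K(x,y)-(P_QK(\cdot,y))(x)\big|\lesssim h^{2\nu}(1+|x-y|/h)^{-\gamma}\qquad(x\in Q).\tag{4.1}$$

Fix a threshold $\eta\in[R^{-d-2},Rn]$. A cube of level $j$ is *heavy* if it contains more than $\eta2^{j\nu}$ points. Starting from $[0,1)^d$, split every cube whose index is within $R$ of that of a heavy cube of the same level. The resulting tree has depth at most $L=O(\log n)$. Level $j$ has at most $\min\{2^{jd},n\eta^{-1}2^{-j\nu}\}$ heavy cubes. Hence the tree has $O(N_\eta)$ cubes, where

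$$N_\eta=R^d\big(1+(n/\eta)^\theta\big).$$

For $x\in X$ in the leaf $Q$, let $\pi_x$ be the functional $f\mapsto(P_Qf)(x)$, and put $(\Phi_\eta)_{xy}=(\pi_x\otimes\pi_y)K$. Let $V_\eta\subset\mathbb R^n$ consist of the vectors that agree on each leaf with a polynomial of degree less than $m$ in each variable. We represent these vectors in an orthonormal basis computed leaf by leaf. The spaces $V_\eta$ shrink as $\eta$ grows.

The *level* $j$ of a pair $x,y\in X$ is the smaller of the levels of their leaves. The pair is *near* if the level-$j$ cubes containing $x$ and $y$ have indices within $R$ of each other, and *far* otherwise. One of these two cubes is a leaf. For a near pair, therefore, neither cube is heavy.

**Lemma 4.1.** *(i) An entry of $\Phi-\Phi_\eta$ is $O(2^{-2j\nu})$ for a near pair of level $j$, and $O(n^{-10})$ for a far pair.*

*(ii) There is a symmetric matrix $\widehat\Phi_\eta$ with range in $V_\eta$ that differs entrywise from $\Phi_\eta$ by $O(L^2n^{-10})$ and satisfies $\|\Phi-\widehat\Phi_\eta\|_2\lesssim R^d\eta$. After $O(n)$ preprocessing, it can be applied to a vector of $V_\eta$ in time $O(N_\eta R^dL)$.*

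*Proof.* (i) Let $y$ have the larger leaf, of side $h=2^{-j}$. Write $\mathrm{ev}_x$ for evaluation at $x$. The entry equals

$$((\mathrm{ev}_x-\pi_x)\otimes\mathrm{ev}_y)K+(\pi_x\otimes(\mathrm{ev}_y-\pi_y))K.$$

The nodes of $\pi_x$ lie within $h$ of $x$. By (4.1), both terms are $O(h^{2\nu}(1+|x-y|/h)^{-\gamma})$. A far pair has $|x-y|>Rh$.

(ii) For a node $p$ of a cube $Q$ with parent $Q'$, put $\mu_{Q,p}f=f(p)-(P_{Q'}f)(p)$, omitting the second term at the root. Telescoping gives

$$\pi_x=\sum_{Q\ni x}\sum_p\ell_{Q,p}(x)\mu_{Q,p}.$$

Thus $\Phi_\eta=TFT^*$, where $F$ has entries $(\mu_{Q,p}\otimes\mu_{\tilde Q,\tilde p})K$ and each row of $T$ has $O(L)$ nonzero entries, all bounded.

Suppose $Q$ has side $h$ and is no larger than $\tilde Q$. If $Q$ is farther than $Rh$ from all nodes of $\tilde Q$ and of its parent, the entry of $F$ is $O(R^{-\gamma})$ by (4.1). Delete all such entries and their transposes to obtain $\widehat F$, and put $\widehat\Phi_\eta=T\widehat FT^*$. This proves the entrywise bound. Each $\tilde Q$ retains $O(R^d)$ cubes $Q$ per level, so $\widehat F$ has $O(N_\eta R^dL)$ entries. In the coordinates of $V_\eta$, products with $T$ and $T^*$ take one pass through the tree.

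By (i), the absolute row sums of $\Phi-\widehat\Phi_\eta$ are at most a constant times

$$\sum_j(2R+1)^d\,\eta2^{j\nu}\,2^{-2j\nu}+L^2n^{-9}\lesssim R^d\eta.$$

For the preprocessing, radix sort the points by their interleaved first $L$ binary digits. The keys have $O(\log n)$ bits and are formed by table lookup, so this takes $O(n)$ time. The points of any cube then form an interval, found by binary search. The tree and $\widehat F$ cost $N_\eta R^dL^{O(1)}\lesssim R^{3d+3}n^\theta=O(n)$. Orthogonalization on the leaves costs $O(n)$. ∎

### 4.2. An approximate factor

**Lemma 4.2.** *Let $\eta_0=R^{-d-2}$. There is an $n\times n$ matrix $G$, which can be prepared and applied in $O(n)$ time, such that all entries of*

$$E'=\Phi_{\eta_0}+\tfrac1{2R}I-GG^*$$

*are at most $n^{-8}$ in absolute value.*

*Proof.* Let $\eta_l=R^l\eta_0$ and $\delta_l=R^{l-1}/2$. Let $l_*=O(1)$ be the first $l$ with $\eta_l\ge n$. Put $A_l=\widehat\Phi_{\eta_l}+\delta_lI$ for $0\le l\le l_*$, and $A_{l_*+1}=\delta_{l_*+1}I$. Lemma 4.1 and $\|\Phi\|_2\lesssim n$ give $\|A_l-\Phi-\delta_lI\|_2\le\delta_l/2$ in all cases. Since $\Phi\succeq0$,

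$$\tfrac12(\Phi+\delta_lI)\preceq A_l\preceq\tfrac32(\Phi+\delta_lI),\qquad\text{and so}\qquad\tfrac1{3R}A_{l+1}\preceq A_l\preceq3A_{l+1}.$$

There is a polynomial $g$ of degree $O(\sqrt R\log n)$ with $|ug(u)^2-1|\le n^{-10}$ on $[\frac1{6R},6]$. Indeed, the Chebyshev interpolant of degree $k$ to an analytic function bounded by $M$ in the Bernstein ellipse of parameter $\rho$ has error at most $4M\rho^{-k}/(\rho-1)$ [17, Theorem 8.2]. For $u^{-1/2}$ we can take $M\lesssim\sqrt R$ and $\rho-1\gtrsim R^{-1/2}$. Define

$$Y_{l_*+1}=\delta_{l_*+1}^{-1/2}I,\qquad Y_l=Y_{l+1}\,g(Y_{l+1}^*A_lY_{l+1}).$$

By downward induction, the argument of $g$ has spectrum in $[\frac1{6R},6]$, and $\|Y_l^*A_lY_l-I\|_2\le n^{-10}$. Put $G=A_0Y_0$. The matrices $A_0^{1/2}Y_0Y_0^*A_0^{1/2}$ and $Y_0^*A_0Y_0$ have the same spectrum. Hence $\|GG^*-A_0\|_2\lesssim n^{-9}$, and the bound on $E'$ follows.

Both $A_l$ and $Y_l$ preserve $V_{\eta_l}$ and act as known scalars on its orthogonal complement. The projection from $V_{\eta_l}$ to $V_{\eta_{l+1}}$ has $O(N_{\eta_l})$ nonzero entries, computed once in $O(n)$ time. The cost $t_l$ of applying $Y_l$ or $Y_l^*$ within $V_{\eta_l}$ therefore satisfies

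$$t_l\lesssim\sqrt R\,\log n\,\big(N_{\eta_l}R^dL+t_{l+1}\big),\qquad t_{l_*+1}=0.$$

The recursion has bounded depth, and $R^{(l+1)/2}=R^{(d+3)/2}\eta_l^{1/2}$. Using $\frac12\le\theta<1$ and $R^{-d-2}\le\eta_l\le Rn$, we obtain

$$t_0\lesssim L^{O(1)}R^{(d+3)/2+2d}\max_l\eta_l^{1/2}\big(1+(n/\eta_l)^\theta\big)\lesssim L^{O(1)}R^{3d+5/2}n^\theta=O(n).$$

Splitting a vector along $V_{\eta_0}$ and its complement also costs $O(n)$. ∎

### 4.3. Proof of Theorem 2.3

With $E=\Phi-\Phi_{\eta_0}$ we have

$$\Phi+\delta I=GG^*+\big(\tfrac1{4R}I+E\big)+\big(\tfrac1{4R}I+E'\big)+\big(\delta-\tfrac1R\big)I.$$

We add independent samples for the four summands. The first and last cost $O(n)$. The other two use Theorem 3.2.

For $E'$, use $n$ slots of weight $n^{-4}$. An entry can be computed in $O(n^2)$ time by forming $G$. Thus $W=n^{-3}$ and $\sum_sw_s\tau_s=O(1)$.

For $E$, use $n$ slots of weight $n^{-4}$ for the far pairs. For the near pairs, use slots $(j,k,i)$ with

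$$0\le j\le L,\qquad k\in\{-R,\dots,R\}^d,\qquad 1\le i\le\eta_02^{j\nu}.$$

In row $x$, consider the $i$th point $y$ of the level-$j$ cube at offset $k$ from the one containing $x$. The slot holds $y$ if this point exists and $x,y$ is a near pair of level $j$. Otherwise it is empty. The cubes of a near pair are not heavy, so every near pair is held.

Give this slot the weight $\Gamma_12^{-j\nu}$, with $\Gamma_1$ large enough for Lemma 4.1(i). Then $W\lesssim LR^d\eta_0=LR^{-2}$, so $W\le\frac1{8R}$ for large $n$. Since $\tau_s=L^{O(1)}$, we again have $\sum_sw_s\tau_s=O(1)$. ∎

## 5. Kernels without a nugget

We turn to Theorem 2.4, and now put $\gamma=8(d+1)$ and $q=m+2$. The aim of this section is a representation $\Phi=T\Sigma T^*$, where $\Sigma$ has order $O(n)$ and $\Sigma\succeq cI$ with $c>0$ independent of $X$.

### 5.1. Clusters

A cube is *occupied* if it meets $X$. Two cubes of the same level $j\in\mathbb Z$ are *adjacent* if their indices are within $q$ of each other. A *cluster of level $j$* is the set of points in a connected component of occupied cubes. Clusters of level $j+1$ refine those of level $j$. Distinct clusters of level $j$ are more than $q2^{-j}$ apart.

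A cluster of level $j$ is *tight* if its diameter is at most $2^{-j}$. It is *dormant* if it is tight, $j\ne0$, and it is also a cluster of level $j-1$. Otherwise it is *active*.

**Lemma 5.1.** *The active clusters of all levels contain $O(n)$ occupied cubes in total. After $O(n)$ preprocessing of the compressed quadtree, the parent, occupied children, occupied neighbors, and cluster of any occupied cube are available in $O(1)$ time.*

*Proof.* Level zero has at most $n$ occupied cubes. Clusters are nested or disjoint, so fewer than $2n$ sets occur as clusters. Each is tight and active on at most one nonzero level, where it occupies at most $2^d$ cubes.

For the remaining clusters, choose nested subsets $X_j\subset X_{j+1}$ of $X$, with $X_j$ maximal subject to having pairwise distances greater than $2^{-j}$. Let $x$ lie in a level-$j$ cluster that is not tight. By connectivity, some $y\in X$ satisfies $2^{-j-1}<|x-y|\le(q+2)2^{-j}$. The points of $X_{j+2}$ nearest to $x$ and $y$ are distinct and at most $(q+3)2^{-j}$ apart. So one of them lies outside $X_{j-r}$, where $r=\lceil\log_2(q+3)\rceil$. Charge the cube of $x$ to that point. A point belongs to $X_{j+2}\setminus X_{j-r}$ for at most $r+2$ values of $j$, and it is charged $O(1)$ times for each.

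To build the structure, record a bounding box and the least-numbered point at each quadtree node, and proceed from coarse to fine. Adjacent cubes have adjacent or equal parents, so each level is obtained from the previous one in time proportional to the number of cubes. A tight cluster $S$ remains one down to level $b=\lfloor-\log_2\operatorname{diam}S\rfloor$, where $b=\infty$ for a singleton. We jump to that level, stopping at level zero if it intervenes, and keep one record for the skipped levels. The at most $2^d$ cubes of $S$ on a skipped level are found by rounding from level $b$, or from the single point. ∎

The structure supports the following *range search*. Suppose we have an occupied cube of level $j$, a point $p$ within $O(2^{-j})$ of it, and a level $j'$ with $|j-j'|=O(t)$, where $t\ge1$. The occupied cubes of level $j'$ within $O(2^{t-j'})$ of $p$ can be listed in time $O(t2^{dt})$. To do so, ascend $O(t)$ levels, take the neighbors, and descend while discarding cubes that are too far from $p$.

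### 5.2. An exact multilevel expansion

Let $\mathcal P$ be the polynomials of degree less than $m$ in each variable. Let $P_{j,z}f\in\mathcal P$ interpolate $f$ on $z+2^{-j}\{0,\dots,m-1\}^d$.

Let $B_{j,k}\in C^m$ be the tensor cardinal B-spline of order $q$ on the box $2^{-j}(k+[0,q)^d)$. We use two standard facts [6]. First, $B_{j-1,l}=\sum_kr_{k-2l}B_{j,k}$, where the sum involves only boxes contained in that of $B_{j-1,l}$. Second, each $P\in\mathcal P$ has a unique expansion $\sum_k\beta_{j,k}(P)B_{j,k}$.

Consider the splines with $j\ge0$ whose boxes meet $X$. Each box meets exactly one cluster $S$ of level $j$. Let $z_S$ be the least-numbered point of $S$. Put $z_{j,k}=z_S$ if $S$ is tight, and otherwise let $z_{j,k}$ be the least-numbered point in the box. Define

$$c_{j,k}(f)=\beta_{j,k}(P_{j,z_{j,k}}f),\qquad Q_jf=\sum_kc_{j,k}(f)B_{j,k},$$

with $c_{-1,l}=0$ and $Q_{-1}=0$. On a tight cluster, $Q_jf=P_{j,z_S}f$. In particular, $Q_jf=f$ on singleton clusters.

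We expand $(Q_j-Q_{j-1})f$ on $X$ using *elements* $e$. An element has a level, a center $z_e\in X$, a functional $\mu_e$, and a function $\psi_e$. Each spline whose box meets an active cluster gives an element with center $z_{j,k}$ and

$$\mu_e=2^{j\nu}\Big(c_{j,k}-\sum_lr_{k-2l}c_{j-1,l}\Big),\qquad\psi_e=2^{-j\nu}B_{j,k}.$$

For a set $S$ of at least two points, the positive levels at which it is dormant form an interval $a<j\le b$, called its *run*. Fix a $C^m$ piecewise polynomial $\chi$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Each level $j$ of the run and each $\alpha\in\{0,\dots,m-1\}^d$ give an element with center $z=z_S$ and

$$\mu_ef=2^{j(\nu-|\alpha|)}\,[(x-z)^\alpha]\,(P_{j,z}-P_{j-1,z})f,\qquad\psi_e(x)=2^{j(|\alpha|-\nu)}(x-z)^\alpha\chi(2^j(x-z)).$$

The bracket extracts a coefficient. On $X$, the cutoff equals the indicator of $S$.

By construction, the level-$j$ elements satisfy $\sum_e\mu_e(f)\psi_e=(Q_j-Q_{j-1})f$ on $X$. On dormant singletons both sides vanish. Summing over $j$ gives $f=\sum_e\mu_e(f)\psi_e$ on $X$, for every function $f$.

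Scaling and polynomial reproduction give the following properties of a level-$j$ element.

- **(E1)** The functional $2^{-j\nu}\mu_e$ is a combination, with bounded coefficients, of evaluations on a set $Z_e\ni z_e$ of $O(1)$ points within $O(2^{-j})$ of $z_e$. It annihilates $\mathcal P$ if $j>0$.
- **(E2)** The function $\psi_e$ is supported within $O(2^{-j})$ of $z_e$, and $|\partial^\alpha\psi_e|\lesssim2^{j(|\alpha|-\nu)}$ for $|\alpha|\le m$.
- **(E3)** A cube of level $j$ contains the centers of $O(1)$ elements of that level.

Runs may be arbitrarily long, so we merge their elements. Those with the same $S$ and $\alpha$ form one *group* $\lambda$, with weights $v_e=2^{j(|\alpha|-\nu)}/\sigma$, where $\sigma$ is chosen so that $\sum_{e\in\lambda}v_e^2=1$. Each spline element forms a group of its own, with weight one. There are $N=O(n)$ groups by Lemma 5.1. Put

$$\mu_\lambda=\sum_{e\in\lambda}v_e\mu_e,\qquad\psi_\lambda=\sum_{e\in\lambda}v_e\psi_e.$$

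On $X$ we have $\psi_e=v_e\psi_\lambda$ for $e\in\lambda$. Therefore

$$f(x)=\sum_\lambda\mu_\lambda(f)\,\psi_\lambda(x)\qquad(x\in X).\tag{5.1}$$

For a run, the sum defining $\mu_\lambda$ telescopes to a coefficient of $\sigma^{-1}(P_{b,z}-P_{a,z})f$. So every $\mu_\lambda$ uses $O(1)$ values of $f$. In the sum defining $\psi_\lambda(x)$, at most one cutoff differs from both zero and one, and the other terms form a geometric sum. So $\psi_\lambda$ can be evaluated at any point of $\mathbb R^d$ in $O(1)$ time.

Let $T$ now be the $n\times N$ matrix with entries $\psi_\lambda(x)$. A product $Tu$ costs $O(n)$. Pass the polynomial pieces of the partial sum down through the occupied cubes, adding $O(1)$ spline pieces at each active cube. Cross a run in one step, adding $\sum_\alpha u_\lambda\sigma(x-z)^\alpha$. Evaluate on reaching a singleton cluster.

### 5.3. A coefficient covariance containing white noise

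**Lemma 5.2.** *The kernel $K-c\sum_\lambda\psi_\lambda\otimes\psi_\lambda$ is positive semidefinite for a constant $c\in(0,1]$ independent of $X$.*

*Proof.* Put $s=\nu+d/2$, so that $2s\le m$. Given coefficients $u_e$, let $u_j$ collect those of level $j$, and let $g_j$ be the sum of $u_e\psi_e$ over that level. By (E2), (E3), and interpolation, $\|g_j\|_{H^k}\lesssim2^{j(k-s)}\|u_j\|_2$ for $0\le k\le m$. For $j\le l$,

$$|\langle g_j,g_l\rangle_{H^s}|\le\|g_j\|_{H^{2s}}\|g_l\|_{L^2}\lesssim2^{-s(l-j)}\|u_j\|_2\|u_l\|_2.$$

Hence $\|\sum_eu_e\psi_e\|_{H^s}\lesssim\|u\|_2$. For a finite combination $\mu$ of point evaluations, the Cauchy–Schwarz inequality and duality give

$$\sum_\lambda\mu(\psi_\lambda)^2\le\sum_e\mu(\psi_e)^2\lesssim\|\mu\|_{H^{-s}}^2\lesssim(\mu\otimes\mu)\mathrm M_\nu\le c_0^{-1}(\mu\otimes\mu)K.\qquad∎$$

Define $F_{\lambda\lambda'}=(\mu_\lambda\otimes\mu_{\lambda'})K$ and $D_{\lambda\lambda'}=\mu_\lambda(\psi_{\lambda'})$. The expansion is redundant, so $F$ may be singular. We use the redundancy to replace it by

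$$\Sigma=F+c\,(2I-D-D^*).$$

Each entry of $\Sigma$ costs $O(1)$ time.

**Lemma 5.3.** *We have $T\Sigma T^*=\Phi$ and $\Sigma\succeq cI$.*

*Proof.* Applying (5.1) to both variables of $K$ gives $TFT^*=\Phi$. Applying it to $\psi_{\lambda'}$ gives $TD=T$, so $T(2I-D-D^*)T^*=0$. Lemma 5.2 gives $F\succeq cDD^*$, whence

$$\Sigma-cI\succeq c\,(I-D)(I-D)^*\succeq0.\qquad∎$$

## 6. Sampling the coefficients

It remains to sample $\mathcal N(0,\Sigma)$. We first bound the entries at the level of elements. Put

$$\Theta_{ee'}=|(\mu_e\otimes\mu_{e'})K|+|\mu_e(\psi_{e'})|+|\mu_{e'}(\psi_e)|.$$

**Lemma 6.1.** *If $e,e'$ have levels $j\ge j'$ and $\rho=1+2^j\operatorname{dist}(Z_e,Z_{e'})$, then $\Theta_{ee'}\lesssim2^{-\nu(j-j')}\rho^{-\gamma}$.*

*Proof.* For $p\in Z_{e'}$, (E1) and (2.1) give $|\mu_e(K(\cdot,p))|\lesssim2^{-j\nu}\rho^{-\gamma}$. For bounded $j$ we use the decay of $K$ instead of (2.1). Applying $\mu_{e'}$ contributes a factor $O(2^{j'\nu})$.

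Next, $|\mu_{e'}(\psi_e)|\lesssim2^{-\nu(j-j')}$, and this term vanishes unless $\rho\lesssim1$.

Finally, Taylor's theorem gives $|\mu_e(\psi_{e'})|\lesssim2^{-(m-\nu)(j-j')}$. This term vanishes unless $\rho\lesssim2^{j-j'}$, and $m-\nu\ge\nu+\gamma$. ∎

For an integer $t\ge1$, call $e$ and $e'$ *$t$-close* if

$$|j-j'|\le\gamma t/\nu\qquad\text{and}\qquad2^{\max(j,j')}\operatorname{dist}(Z_e,Z_{e'})\le2^t.$$

The *class* of a pair of groups is the least $t$ for which they contain $t$-close elements. Put $\Delta=2^{d+1}$, so that $2^{-\gamma t}=\Delta^{-8t}$.

**Lemma 6.2.** *A group has $O(\Delta^t)$ partners of class $t$, and they can be listed in $O(\Delta^t)$ time. A pair of class $t$ satisfies $|\Sigma_{\lambda\lambda'}|\lesssim\Delta^{-7t}$.*

*Proof.* If $e'$ is $t$-close to $e$, then $z_{e'}$ lies within $O(2^{t-j'})$ of a point of $Z_e$. By (E3) there are $O(t2^{dt})$ such $e'$, and range searches list them in time $t^{O(1)}2^{dt}$.

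By Lemma 6.1, the row sums of $\Theta$ are $O(1)$. Restricted to pairs that are not $t$-close, they are $O(\sum_{t'\ge t}\Delta^{t'}\Delta^{-8t'})=O(\Delta^{-7t})$. These symmetric matrices obey the same bounds in spectral norm. The weights of a group form a unit vector, so $|\Sigma_{\lambda\lambda'}|\lesssim1$ and

$$|\Sigma_{\lambda\lambda'}|\lesssim\Delta^{-7t}+\sum_{\substack{e\in\lambda,\ e'\in\lambda'\\ t\text{-close}}}v_ev_{e'}\qquad(t\ge1).\tag{6.1}$$

For a pair of class $t\ge2$, apply (6.1) with $t-1$. The sum is then empty, which proves the entry bound.

Let $e$ have level $j$ in the run $(a,b]$ of $S$, and suppose that both $j-a$ and $b-j$ exceed a sufficiently large multiple of $t$. Every $t$-close element $e'$ then has its level in $(a,b]$ and satisfies $|z_{e'}-z_S|\le2^{-a}$. Since $S$ is a cluster of level $a$, we get $z_{e'}\in S$, so $e'$ belongs to the same run.

Thus only $O(t)$ elements near the ends of a run can be $t$-close to elements outside it. We search from these elements, add the $O(1)$ groups of the same run, and remove duplicates and the partners found for $t-1$. This takes time $t^{O(1)}2^{dt}=O(\Delta^t)$. ∎

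Let $z_\lambda$ be the common center of the elements of $\lambda$. The *home level* $j_\lambda$ of a spline group is its level. For a group in a run, it is $a+1$ if $|\alpha|\le\nu$, and $b$ otherwise. The weights do not increase away from the home level, so

$$v_e\le(1+|j_e-j_\lambda|)^{-1/2}.\tag{6.2}$$

**Lemma 6.3.** *For each $\epsilon>0$ there is $\omega$, independent of $X$, such that $|\Sigma_{\lambda\lambda'}|>\epsilon$ implies*

$$|j_\lambda-j_{\lambda'}|\le\omega\qquad\text{and}\qquad|z_\lambda-z_{\lambda'}|\le\omega2^{-\max(j_\lambda,j_{\lambda'})}.$$

*Proof.* Here constants may depend on $\epsilon$. Fix $t$ so large that the first term of (6.1) accounts for at most $\epsilon/2$. The sum in (6.1) is then bounded below by a positive constant.

If the groups are not in a common run, the preceding proof shows that the sum has $O(1)$ terms. Hence $v_e,v_{e'}\gtrsim1$ for some $t$-close pair. By (6.2), both elements are within $O(1)$ levels of home, and the claim follows.

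In a common run the centers coincide, so we need only consider different home levels, say $|\alpha|>\nu\ge|\alpha'|$. Then $v_e\le2^{-(|\alpha|-\nu)(b-j)}$ and $v_{e'}\le(j'-a)^{-1/2}$. The sum over $|j-j'|\le\gamma t/\nu$ tends to zero as $b-a\to\infty$. Therefore $b-a=O(1)$. ∎

*Proof of Theorem 2.4.* We choose a small constant $\epsilon$ and then a large integer constant $H$. For $h,h'\in\{0,\dots,H-1\}$, partition the groups in two steps. First divide the home levels into bands $[j_0,j_0+H)$ with $j_0\equiv h\pmod H$. Then divide each band according to which of the boxes

$$2^{-j_0}\big(h'(1,\dots,1)+Hk+[0,H)^d\big),\qquad k\in\mathbb Z^d,$$

contains the center. By (E3) the blocks have bounded size. Range searches list each block in constant time from any of its members.

Let $\Sigma_0$ be the average, over these $H^2$ partitions, of the block diagonal part of $\Sigma-cI$. Every block is positive semidefinite by Lemma 5.3. So $\mathcal N(0,\Sigma_0)$ can be sampled in $O(n)$ time by factoring the blocks and adding independent samples.

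Write $\Sigma=\Sigma_0+cI+E$. The entry $E_{\lambda\lambda'}$ is $\Sigma_{\lambda\lambda'}$ times the fraction of partitions that separate $\lambda$ from $\lambda'$, and it costs $O(1)$ time. If $|\Sigma_{\lambda\lambda'}|>\epsilon$, Lemma 6.3 shows that at most $\omega$ values of $h$ separate the home levels. For each other $h$, at most $d(\omega+1)$ values of $h'$ separate the centers. The fraction is therefore at most $(d+1)(\omega+1)/H$. Since the entries of $\Sigma$ are bounded, we can choose $H$ so that all entries of $E$ are at most $\epsilon$ in absolute value.

By Lemma 6.2 there is an integer $\Gamma_2$, independent of $\epsilon$ and $H$, such that a group has at most $\Gamma_2\Delta^t$ partners of class $t$, and these satisfy

$$|E_{\lambda\lambda'}|\le\min\{\epsilon,\Gamma_2\Delta^{-7t}\}\le w_t^2,\qquad w_t=\epsilon^{1/14}\Gamma_2^{3/7}\Delta^{-3t}.$$

For each $t\ge1$, provide $\Gamma_2\Delta^t$ slots of weight $w_t$ and fill them with the partners of class $t$. The sums $W$ and $W_2$ are geometric, and $W\le c/2$ for small $\epsilon$. A slot of class $t$ is resolved in time $O(\Delta^t)$, so

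$$\sum_sw_s\tau_s\lesssim\sum_t\Delta^t\,\Delta^{-3t}\,\Delta^t=O(1).$$

Theorem 3.2 samples $\mathcal N(0,cI+E)$ in expected time $O(n)$. Adding the two independent samples gives $u\sim\mathcal N(0,\Sigma)$. By Lemma 5.3, $Tu\sim\mathcal N(0,\Phi)$. ∎

## 7. Lower bounds on the cost

Linear time is optimal because the output has $n$ entries. The next result shows that compressibility alone is not enough, and that the cost cannot be matched by computing an exact factor.

**Proposition 7.1.** *Fix $n$ distinct points and $\nu,\gamma,m$. Consider randomized algorithms that access the kernel only by evaluation. Each of the following tasks requires, on some kernel of the stated class, at least $n(n-1)/2$ evaluations almost surely.*

*(i) Sampling $\mathcal N(0,\Phi)$ exactly for all positive semidefinite compressible kernels with a given $\Gamma>0$.*

*(ii) Returning $G$ with $GG^*=\Phi+\delta I$ almost surely, for all kernels of Theorem 2.4 with $c_0=1/2$ and a given sufficiently large $\Gamma$.*

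*Proof.* Choose smooth functions $b_i$ with disjoint compact supports and $b_i(x_i)=1$. For a kernel $K_0$ and $i<k$, put

$$K_{ik}=K_0+\epsilon\,(b_i\otimes b_k+b_k\otimes b_i).$$

For (i), take $K_0=\epsilon\sum_ib_i\otimes b_i$. These kernels are positive semidefinite, and they satisfy Definition 2.1 with the given constants when $\epsilon$ is small. A sample has $y_i=y_k$ almost surely under $K_{ik}$, and with probability zero under $K_0$.

For (ii), take $K_0=\mathrm M_\nu$. Since $b_i\in H^{\nu+d/2}$, every $K_{ik}$ belongs to the class when $\epsilon$ is small. Its matrix differs from that of $K_0$.

In both cases, run the algorithm on $K_0$ and $K_{ik}$ with the same random inputs. The outputs must differ almost surely. So the run on $K_0$ must evaluate the kernel on $\operatorname{supp}b_i\times\operatorname{supp}b_k$ or its transpose. These sets are disjoint for different pairs. ∎

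## 8. Concluding remarks

The paper [3] ends by asking for compressions that better preserve the spectrum of a kernel matrix, so that sampling remains possible with a small nugget. Under the hypotheses of Theorems 2.3 and 2.4, the compression error can instead be removed from the distribution altogether, at expected cost $O(n)$. The nugget may tend to zero like a small power of $n$, and it may be absent when the kernel has a matching Matérn lower bound.

The correction in Section 3 is simple and has small explicit constants. The constructions in Sections 4 to 6 use high polynomial degrees and large blocks. We have not implemented them or analyzed rounding errors, and we do not claim that they are competitive at practical sizes. Reducing the constants remains open, as does determining the smallest nugget for which every compressible kernel can be sampled in linear time.
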